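\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Hfro}{\cH^{\mathrm{Fro}}}
\newcommand{\Hpath}{\cH^{\mathrm{path}}}
\newcommand{\W}[1]{A^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Deep Networks Have Few Support Vectors:\\ Nearly Optimal Sample Compression\\ from a Margin Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
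A sample that a linear classifier separates with margin $\gamma$ can be recovered from $O(1/\gamma^2)$ of its points. This paper proves that deep networks have the same property, up to logarithms. If a ReLU network separates a sample with margin $\gamma$, normalized by its Frobenius norms, then $O(\gamma^{-2}\ln^4(1/\gamma))$ of the examples and a short message determine an ensemble of networks with nearly the same margin. The count does not depend on depth, width, input dimension or sample size, and $\Omega(\gamma^{-2})$ examples are necessary. For the path norm, the same holds with a polylogarithmic factor in the number of neurons. Both results come from a general theorem that turns a Rademacher bound into a compression scheme of nearly the same size, for any architecture. The overhead is polylogarithmic in a PAC-Bayes description cost, which may itself be far too large to give a useful bound. Finally, linear predictors in every learnable Banach space are shown to have compression schemes of size linear in their sample complexity, with no logarithmic loss.
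\end{abstract}

\section{INTRODUCTION}

Support vector machines (SVMs) come with two explanations of why they generalize. One is that the margin is large. The other is that a few training examples determine the classifier. For linear classifiers these are the same explanation: a margin of $\gamma$ guarantees that $O(1/\gamma^2)$ examples determine a classifier of comparable margin, whatever the dimension and the size of the training set \cite{novikoff,graepel}.

For deep neural networks (DNNs), the first explanation has been developed at length \cite{nts,bft,grs}. Snyder and Vishwanath \cite{sv} proposed to develop the second. They wrote a network as a linear classifier over its paths and assumed that training returns the max-margin classifier for the learned features. They then showed that a network with $n$ neurons is determined by its $s$ support vectors and about $ns$ further bits. Three things are missing from this picture. The max-margin assumption is not known to hold. Nothing is proved about the size of $s$. And the factor $n$, which those authors expected could be reduced, makes the bound grow with the network.

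Behind these gaps is an older question. The sample compression conjecture \cite{lw,fw} asks whether a class that can be learned from $k$ examples can always be compressed to $O(k)$ examples. The best published general bound is nearly quadratic in the VC dimension \cite{cai}. For networks that dimension grows with the number of weights, so the bound does not benefit from a large margin.

This paper shows that a margin alone gives a deep network about as few support vectors as a linear classifier. The contributions are the following.

\begin{enumerate}
\item Samples separated by ReLU networks with Frobenius-normalized margin $\gamma$ compress to $\widetilde\Theta(1/\gamma^2)$ examples, independently of depth, width, input dimension and sample size. For the path norm, the number of neurons enters only through its logarithm (Theorem~\ref{thm:main}). Nothing is assumed about training.
\item For any architecture and any constraint on its weights, the compression size is at most the uniform convergence sample complexity, up to logarithmic losses (Theorem~\ref{thm:general} and Corollary~\ref{cor:arch}). Norm-based Rademacher bounds thus become bounds on a number of support vectors.
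\item For linear predictors in any learnable Banach space, there are no logarithmic losses (Theorem~\ref{thm:banach}). This includes spaces in which no mistake bound exists.
\item The support vector count bounds the test error of the original network, by $O((s\ln m)/m)$ for $m$ training examples (Corollary~\ref{cor:risk}).
\end{enumerate}

The conjecture for arbitrary VC classes is not settled here.

\section{RELATED WORK}

Sample compression was introduced by Littlestone and Warmuth \cite{lw}. Boosting gives schemes for every learnable binary class, but their size grows like $\ln m$ \cite{freund}. Moran and Yehudayoff \cite{my} replaced $\ln m$ by the dual VC dimension, which can be exponentially large. Cai et al.\ \cite{cai} recently obtained size $O(V^2\ln^2V)$ for VC dimension $V$, and a corresponding result for the pseudo-dimension. Other schemes have sizes that depend weakly on the cardinality of a finite class \cite{mswy} or of a finite domain \cite{length}. The doubly logarithmic dependence in \cite{mswy} is the closest precedent for the overhead in Theorem~\ref{thm:general}. Requiring the reconstruction to lie in the class can force exponential size \cite{proper}.

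Margins call for scale-sensitive results, and these do not follow from the binary ones. A margin classifier is a partial concept, and learnable partial classes need not have bounded compression at all \cite{ahhm}. The closest earlier theorem is that of Hanneke, Kontorovich and Sadigurschi \cite{hks}. It extends \cite{my} to real-valued classes and pays for the dual fat-shattering dimension, for which the general estimate is again exponential. One can also keep the mistakes of an online learner. The online bounds for networks in \cite{rst}, however, lose a polylogarithmic factor in every layer.

Rademacher bounds in terms of Frobenius and path norms appear in \cite{nts,grs,bk,sellke,gonon}. The Frobenius-normalized margin is of particular interest because the limit directions of gradient flow are KKT points of the problem of maximizing it \cite{ll}. Compressing the \emph{weights} of a network \cite{arora,bk2} is a different task from compressing its sample, although a crude form of it is one ingredient below.

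Several tools are borrowed. Lemma~\ref{lem:helly} is the minimax-and-sampling step of \cite{my}, stated as a dimension-free Helly theorem in the spirit of \cite{abmt}. The peeling of a convex set in Section~\ref{sec:peel} is a variant of the dentability index of Banach space theory \cite{lancien}. The sparsification steps are Maurey's \cite{maurey}, and the depth reduction is from \cite{grs}. The new steps are a binary search over the peeling, which proves Theorem~\ref{thm:general}, and a restart of \cite{my} on shrinking balls, which proves Theorem~\ref{thm:banach}.

\section{ON DEEP NETWORKS AND THEIR SUPPORT VECTORS}

\subsection{Notation, Definitions and Setting}

We keep the notation of \cite{sv}. A network has $d\ge1$ hidden layers of width $\Omega$, so $n=d\Omega$ neurons, and $f$ input features. With $\rho(t)=\max(t,0)$ and weights $w=(\W{d},\dots,\W{0})$, it computes
\[
\net_w(x)=\W{d}\rho(\W{d-1}\cdots\rho(\W{0}x)\cdots).
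\]
Inputs lie in the Euclidean unit ball of $\bbR^f$. The vector $\Lambda(w)$ lists the products of the weights along all paths $(i_d,\dots,i_1,i_0)$. The \emph{path norm} is
\[
\norm{\Lambda(w)}_{2,1}=\sum_{i_d,\dots,i_1}\Big(\sum_{i_0}\Lambda(w)_{i_d,\dots,i_1,i_0}^2\Big)^{1/2}.
\]
By Cauchy--Schwarz it is at most $\prod_l\norm{\W{l}}_F$. We study two classes:
\begin{itemize}
\item $\Hfro$ consists of the networks of \emph{all} depths and widths with $\prod_l\norm{\W{l}}_F\le1$;
\item $\Hpath$ consists of the networks of depth $d$ and width $\Omega$ with $\norm{\Lambda(w)}_{2,1}\le1$.
\end{itemize}
More generally, $\cH$ denotes any class of functions from a set $\cX$ to $[-1,1]$. The letter $C$ denotes absolute constants.

\subsection{Assumptions Made}

Only one thing is assumed about a training set $\{(x^j,y^j)\}_{j=1}^m$ with labels $y^j=\pm1$.

\begin{assumption}[Margin]\label{asm:margin}
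Some $h\in\cH$ has $y^jh(x^j)\ge\gamma$ for all $j$.
\end{assumption}

Every network that strictly separates the training set satisfies this for some $\gamma>0$, once it is divided by its norm. It need not be optimal or stationary for anything.

It costs nothing to be more general. An \emph{example} is a pair $(x,I)$, where $I\subset\bbR$ is a nonempty closed interval. A \emph{sample} is a finite set of examples. A function $g$ \emph{fits a sample within $\tau$} if $\dist(g(x),I)\le\tau$ for each of its examples. Classification with a margin is the case $I=\{t:yt\ge\gamma\}$, and regression is the case in which $I$ is a point.

\subsection{Support Vectors}

Write $\conv\cH$ for the set of finite convex combinations of members of $\cH$. A member of $\conv\Hpath$ is itself a network of depth $d$ and path norm at most $1$, of larger width.

\begin{definition}\label{def:scheme}
An \emph{$(s,b)$-scheme with tolerance $\eps$} for $\cH$ is a map $\mathcal R$ that sends a set of at most $s$ examples and a string of $b$ bits to a member of $\conv\cH$, with the following property. Whenever some $h\in\cH$ fits a sample $S$ exactly, there are $T\subset S$ and a string $z$ such that $\mathcal R(T,z)$ fits $S$ within $\eps$.
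\end{definition}

We call the members of $T$ \emph{support vectors}. Under Assumption~\ref{asm:margin}, they determine a classifier with margin at least $\gamma-\eps$ on the entire training set. They are not defined by nonzero dual coefficients, as the network support vectors of \cite{sv} are. Some tolerance is needed, since even a linear SVM with a large margin can have all $m$ dual coefficients nonzero.

\subsection{Two Measures of a Class}

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and put
\[
\Rad_k(\cH)=\sup_{x_1,\dots,x_k\in\cX}\E\sup_{h\in\cH}\frac1k\sum_{i=1}^k\xi_ih(x_i).
\]
The \emph{sample complexity} $k_\cH(\eta)$ is the least $k$ with $\Rad_k(\cH)\le\eta$. This is the size we would like a scheme to have. The second measure comes from PAC-Bayes analysis \cite{mcallester}.

\begin{definition}\label{def:cost}
Fix a probability distribution $P$, the prior, on a family of functions $\psi_\theta:\cX\to[-1,1]$ measurable in $\theta$. A distribution $Q$ \emph{describes $h$ to accuracy $\alpha$} if
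\[
|\E_{\theta\sim Q}\psi_\theta(x)-h(x)|\le\alpha\quad\text{for all }x\in\cX.
\]
Its \emph{cost} is $\KL(Q\|P)$. The class $\cH$ has \emph{description cost $B$ at accuracy $\alpha$} if, for some prior, every $h\in\cH$ has such a description of cost at most $B$.
\end{definition}

The functions $\psi_\theta$ need not belong to $\cH$.

\section{SAMPLE COMPRESSION BOUNDS}

The main result follows. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$. In every input dimension:
\begin{enumerate}
\item[(a)] $\Hfro$ has an $(s,b)$-scheme with tolerance $\eps$ and
\[
s\le\frac{C}{\eps^2}\ln^4\frac1\eps,\qquad b\le Cs\ln\ln\frac8\eps.
\]
\item[(b)] $\Hpath$ has an $(s,b)$-scheme with tolerance $\eps$ and
\[
s\le\frac{C}{\eps^2}\ln(ed)\ln^3\frac n\eps,\qquad b\le Cs\ln\ln\frac{8n}\eps.
\]
\end{enumerate}
Conversely:
\begin{enumerate}
\item[(c)] Consider $\Hfro$, or $\Hpath$ with $\Omega\ge2$. Suppose that the labels of every training set of margin $\gamma$ can be recovered, by any rule, from $s$ of its examples and $b$ bits, where $s$ and $b$ do not depend on $m$ or $f$. Then $s\ge1/(32\gamma^2)-2$.
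\end{enumerate}
\end{theorem}

With $\eps=\gamma/2$, the upper and lower bounds agree up to logarithms. Part (a) involves no dimension of the architecture. Part (b) is the more useful one for very deep networks, whose path norm can be far smaller than their product of Frobenius norms. Both are instances of one theorem.

\begin{theorem}\label{thm:general}
Suppose that $\cH$ has description cost $B$ at accuracy $\eps/8$. Put $J=\lceil\log_2(2+128B/\eps^2)\rceil$. Then $\cH$ has an $(s,b)$-scheme with tolerance $\eps$, where
\[
s=J\,k_\cH\Big(\frac{\eps}{6J}\Big),\qquad b=J+s\lceil\log_2J\rceil .
\]
\end{theorem}

A PAC-Bayes bound is vacuous once $B$ exceeds the number of training examples. Here only $\ln B$ matters, so even a parameter count is an affordable description.

\begin{corollary}\label{cor:arch}
Let $\cH=\{h_w:w\in\mathcal W\}$, where $\mathcal W$ is any subset of a ball of radius $R$ in $\bbR^p$. Suppose that $w\mapsto h_w(x)$ is $L$-Lipschitz for every $x$. Then for $\eps\le1/2$, Theorem~\ref{thm:general} holds with
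\[
J\le C\big(\ln(p/\eps)+\ln\ln(3+RL)\big).
\]
\end{corollary}

Indeed, the uniform prior on an $\eps/(8L)$-net of $\mathcal W$ gives $B=p\ln(1+16RL/\eps)$. The corollary allows biases, convolutions, skip connections and attention. The set $\mathcal W$ may be cut out by any constraint, such as the spectral bounds of \cite{bft}.

\subsection{How the Support Vectors Are Found}\label{sec:peel}

The proof of Theorem~\ref{thm:general} has three steps.

\begin{enumerate}
\item \emph{Certificates.} If a convex set of ensembles contains nothing that nearly fits the sample, then a subsample of about $k_\cH$ examples already rules out all of it.
\item \emph{Peeling.} For a convex set $U$ of functions, let $U'$ be the convex hull of the midpoints of pairs in $U$ that differ noticeably somewhere. Such a midpoint is cheaper to describe than the dearer of its endpoints. So repeated peeling empties $\conv\cH$ in $O(B/\eps^2)$ steps.
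\item \emph{Binary search.} Peel the current set halfway. If what is left nearly fits the sample, pass to it. Otherwise send a certificate against it, and pass to the functions consistent with the certificate. Either way, the number of peelings needed to empty the set is halved.
\end{enumerate}

After $J$ rounds, all remaining functions are close to each other everywhere, and any one of them will do. The peeling does not depend on the sample, so the reconstruction can repeat it. Table~\ref{tab:steps} shows where the factors in Theorem~\ref{thm:main} come from.

\begin{table}[h]
\caption{Sources of the Factors in Theorem~\ref{thm:main}, up to Constants}\label{tab:steps}
\centering
\begin{tabular}{lll}
\textbf{QUANTITY} & $\Hfro$ & $\Hpath$\\
\hline\\[-6pt]
Description cost $B$ & $\mathrm{poly}(1/\eps)$ & $\mathrm{poly}(n/\eps)$\\
Rounds $J$ & $\ln(1/\eps)$ & $\ln(n/\eps)$\\
Examples per round & $(J/\eps)^2\ln(1/\eps)$ & $(J/\eps)^2\ln(ed)$
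\end{tabular}
\end{table}

\subsection{Fixed Features}

When the feature map is fixed, the logarithms can be removed, whatever norm the feature space carries.

\begin{theorem}\label{thm:banach}
Let $E\ne\{0\}$ be a Banach space, $\cX$ its unit ball, and $\cH$ the unit ball of $E^*$. Suppose that $\cH$ is learnable, in the sense that $\Rad_k(\cH)\to0$. There is an integer $t$, depending only on $E$, such that for every $0<\eps\le1$ the class $\cH$ has an $(s,b)$-scheme with tolerance $\eps$ and
\[
s=4t\,k_\cH(\eps/30),\qquad b\le Cs\ln t .
\]
\end{theorem}

The reconstruction here is again a linear functional of norm at most $1$. In a space of Rademacher type $p>1$, the size is $O(\eps^{-p/(p-1)})$. Perceptron-like algorithms require \emph{martingale} type \cite{sst}, which is a strictly stronger condition. For example, James' nonreflexive space of type $2$ \cite{james} has no nontrivial martingale type, yet Theorem~\ref{thm:banach} gives it $O(1/\gamma^2)$ support vectors.

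\subsection{Generalization}

A compression scheme bounds the risk of the classifier that it reconstructs. Because our schemes accept arbitrary intervals, they also bound the risk of the network that was actually trained. We make the usual measurability assumptions.

\begin{corollary}\label{cor:risk}
Suppose that $\cH$ has an $(s,b)$-scheme with tolerance $\gamma/3$. With probability at least $1-\delta$ over $m$ i.i.d.\ examples, every $h\in\cH$ with margin $\gamma$ on them satisfies
\[
\Pr[yh(x)\le0]\le\frac2m\Big(s\log_2(4m+1)+b+\log_2\frac{16}\delta\Big).
\]
\end{corollary}

For $\Hfro$ and fixed $\delta$, the right side is $O(\gamma^{-2}\ln^4(1/\gamma)\,(\ln m)/m)$ whenever it is below $1$. This has the form of the bound in \cite{sv}, without the max-margin assumption and without the term $ns$.

\subsection{On Improvements and Further Research}

The results have four limitations.
\begin{enumerate}
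\item Theorem~\ref{thm:main} loses logarithmic factors. We do not know whether $O(1/\gamma^2)$ support vectors suffice, or whether $n$ can be removed from part (b).
\item The reconstruction is an ensemble, and not a network of the original width.
\item The schemes are not computationally efficient. In particular, we do not claim that gradient descent on the support vectors reproduces the classifier.
\item The bounds depend on a normalized margin, which the conditional bound of \cite{sv} does not mention. By part (c), some such dependence is unavoidable.
\end{enumerate}
Classes such as thresholds on the real line have infinite description cost. This is why Theorem~\ref{thm:general} does not decide the general conjecture.

\section{CONCLUSION}

A large margin and a small number of support vectors go together for deep networks, as they do for SVMs. Learning the features costs only logarithmic factors in the number of examples that must be kept. The argument combines two estimates. A sharp statistical bound sets the size of each certificate, and a crude description of the weights limits how many certificates are needed.

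\section{APPENDIX}

\subsection{Background}

We use the following standard facts.

\smallskip\noindent\textbf{(F1)} \emph{Symmetrization and contraction} \cite[Ch.~26]{ssbd}. Let $p$ be a finitely supported distribution on pairs $(x,\ell)$, where $\ell:\bbR\to\bbR$ is $1$-Lipschitz. For $k$ independent draws and a class $V$,
\[
\E\sup_{g\in V}\Big(\E_p\ell(g(x))-\frac1k\sum_{i=1}^k\ell_i(g(x_i))\Big)\le2\Rad_k(V).
\]
Also, $\Rad_k$ is unchanged by translation and by taking convex hulls.

\smallskip\noindent\textbf{(F2)} \emph{Sudakov--Fernique} \cite[Thm.~2.2.3]{at}. Let $X,Y$ be bounded Gaussian processes with $\E X_u=\E Y_u$ and $\E(X_u-X_v)^2\le\E(Y_u-Y_v)^2$ for all $u,v$. Then $\E\sup X\le\E\sup Y$.

\smallskip\noindent\textbf{(F3)} \emph{Gaussian estimates} \cite{lt}. Let $G$ be a standard Gaussian vector. If $F$ is $L$-Lipschitz, then $\Pr[F(G)-\E F(G)>a]\le e^{-a^2/(2L^2)}$. For a bounded set $D$,
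\[
\E\sup_{v\in D}\langle\xi,v\rangle\le\sqrt{\pi/2}\;\E\sup_{v\in D}\langle G,v\rangle .
\]

\smallskip\noindent\textbf{(F4)} \emph{B-convexity is self-dual} \cite[Ch.~13]{djt}. If
\[
\sup_{\norm{x_i}\le1}\frac1k\E\Big\lVert\sum_{i\le k}\xi_ix_i\Big\rVert\to0
\]
in a Banach space, then the same holds in its dual.

\smallskip
We fix once and for all a linear order on examples, so that a message can refer to the support vectors one by one. We also fix a rule that selects a member of each nonempty set of functions. On messages that the compressor never sends, the reconstruction is arbitrary.

\subsection{Certificates}

\begin{lemma}\label{lem:helly}
Let $V$ be a convex class with $\Rad_k(V)\le\eta$, where $\eta>0$. Suppose that no member of $V$ fits the sample $S$ within $\tau+3\eta$. Then there is $T\subset S$ with $|T|\le k$ such that no member of $V$ fits $T$ within $\tau$.
\end{lemma}

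\begin{proof}
If $V$ is empty, take $T=\emptyset$. Otherwise write $S=\{(x^j,I^j)\}_{j=1}^m$ and $\ell_j(g)=\dist(g(x^j),I^j)$. Each $\ell_j$ is convex. So
\[
D=\{v\in\bbR^m:\text{some }g\in V\text{ has }\ell_j(g)\le v_j\text{ for all }j\}
\]
is convex. By hypothesis, $D$ is disjoint from the open convex set $O=\{v:\max_jv_j<\tau+3\eta\}$. Hence there is $p\ne0$ with $\inf_D\langle p,\cdot\rangle\ge\sup_O\langle p,\cdot\rangle$. The supremum is finite only if $p\ge0$, so we may take $p$ to be a probability vector. Then
\[
\sum_jp_j\ell_j(g)\ge\tau+3\eta\quad\text{for all }g\in V.
\]
Draw $k$ indices independently from $p$. By (F1), some outcome $j_1,\dots,j_k$ satisfies $\frac1k\sum_i\ell_{j_i}(g)\ge\tau+\eta$ for all $g\in V$. Let $T$ consist of these examples.
\end{proof}

\subsection{Theorem~\ref{thm:general}: Peeling and Binary Search}

For a convex class $U$, define
\[
U'=\conv\Big\{\frac{g+h}2:\ g,h\in U,\ \sup_{x\in\cX}|g(x)-h(x)|>\frac\eps2\Big\}.
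\]
Put $U^{(0)}=U$ and $U^{(r+1)}=(U^{(r)})'$. The set $U'$ is a convex subset of $U$, and $U_1\subset U_2$ implies $U_1'\subset U_2'$.

\begin{lemma}\label{lem:peel}
If $\cH$ has description cost $B$ at accuracy $\eps/8$, then $(\conv\cH)^{(r)}=\emptyset$ for all $r>128B/\eps^2$.
\end{lemma}

\begin{proof}
We show by induction on $r$ that every member of $(\conv\cH)^{(r)}$ has a description of accuracy $\eps/8$ and cost at most $B-r\eps^2/128$. This suffices, since costs are nonnegative.

A mixture of descriptions describes the corresponding mixture of functions, and $\KL(\cdot\|P)$ is convex. So a bound on the cost passes to convex hulls. This proves the case $r=0$ and reduces the induction step to midpoints.

Let $Q_1,Q_2$ describe $g,h$, where $|g(x)-h(x)|>\eps/2$ for some $x$. The means of $\psi_\theta(x)$ under $Q_1$ and $Q_2$ differ by more than $\eps/4$. As $|\psi_\theta|\le1$, the total variation distance between $Q_1$ and $Q_2$ exceeds $\eps/8$. Each $Q_i$ is therefore at distance more than $\eps/16$ from $\bar Q=(Q_1+Q_2)/2$. Pinsker's inequality gives $\KL(Q_i\|\bar Q)\ge\eps^2/128$. Finally, $\bar Q$ describes $(g+h)/2$, and
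\[
\KL(\bar Q\|P)=\frac12\sum_{i=1}^2\big(\KL(Q_i\|P)-\KL(Q_i\|\bar Q)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\eta=\eps/(6J)$, $k=k_\cH(\eta)$, $\tau_j=3\eta j$ and $r_j=2^{J-j}$. Let $S$ be a sample that some member of $\cH$ fits exactly. We construct convex sets
\[
\conv\cH=U_0\supset U_1\supset\dots\supset U_J
\]
such that
\begin{enumerate}
\item[(i)] $U_j^{(r_j)}=\emptyset$, and
\item[(ii)] some member of $U_j$ fits $S$ within $\tau_j$.
\end{enumerate}
For $j=0$, (i) is Lemma~\ref{lem:peel} and (ii) is the hypothesis on $S$. Given $U_j$ with $j<J$, put $V=U_j^{(r_{j+1})}$.

\emph{Case 0: some member of $V$ fits $S$ within $\tau_{j+1}$.} Put $U_{j+1}=V$. Then (ii) holds by assumption, and (i) holds because $r_j=2r_{j+1}$.

\emph{Case 1: no member does.} Since $\Rad_k(V)\le\Rad_k(\cH)\le\eta$, Lemma~\ref{lem:helly} gives $T_j\subset S$, with $|T_j|\le k$, that no member of $V$ fits within $\tau_j$. Put
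\[
U_{j+1}=\{g\in U_j:g\text{ fits }T_j\text{ within }\tau_j\}.
\]
This set is convex. It contains the function given by (ii) for $U_j$, so (ii) persists. It is also disjoint from $V$. Now $U_{j+1}^{(r_{j+1})}$ lies in $U_{j+1}$, and by monotonicity it lies in $U_j^{(r_{j+1})}=V$. It is therefore empty, which is (i).

At the end, $U_J'=\emptyset$. So any two members of $U_J$ differ by at most $\eps/2$ at every point of $\cX$. One of them fits $S$ within $\tau_J=\eps/2$, so all of them fit $S$ within $\eps$.

The support vectors are the members of $\bigcup_jT_j$, and there are at most $Jk$ of them. The message lists the $J$ cases and, for each support vector, the first round in which it was chosen. A later occurrence of the same example imposes no new constraint, because the sets $U_j$ decrease and the levels $\tau_j$ increase. The reconstruction can thus recompute $U_0,\dots,U_J$ without seeing the rest of $S$. It returns the selected member of $U_J$.
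\end{proof}

\subsection{Theorem~\ref{thm:banach}: Restarting on Shrinking Balls}

\begin{proof}
Here $\Rad_k:=\Rad_k(\cH)$ is the supremum of $\frac1k\E\norm{\sum_{i\le k}\xi_ix_i}$ over $x_i\in\cX$. It is nonincreasing in $k$, since an average of $k+1$ terms is the mean of its leave-one-out averages. For every positive integer $u$, we also have
\begin{equation}\label{eq:repeat}
\Rad_k\le\sqrt{2u}\,\Rad_{uk}.
\end{equation}
To see this, repeat each $x_i$ exactly $u$ times. The sum of its $u$ signs is symmetric, and its mean absolute value is at least $\sqrt{u/2}$ by Khintchine's inequality. Jensen's inequality, applied to these absolute values, gives \eqref{eq:repeat}.

By (F4), there is $t\ge2$ such that $\E\norm{\frac1t\sum_{i\le t}\xi_ih_i}\le1/4$ for all $h_i\in\cH$. Put
\[
\eta=\eps/30,\qquad K=k_\cH(\eta),\qquad J=\lceil\log_2(2/\eps)\rceil .
\]
Since $\Rad_1=1$, inequality \eqref{eq:repeat} gives $K\ge1/(2\eta^2)\ge2^J$. For $j\le J$, put
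\[
k_j=\lceil K2^{-j}\rceil\le2K2^{-j},\quad\eta_j=2^{(1-j)/2}\eta,\quad\tau_j=3\sum_{i<j}\eta_i .
\]

We construct centers $c_0=0,c_1,\dots,c_J\in\cH$ such that
\[
U_j=\{h\in\cH:\norm{h-c_j}\le2^{-j}\}
\]
has a member that fits $S$ within $\tau_j$. This holds for $j=0$. By translation invariance, \eqref{eq:repeat} and monotonicity,
\[
\Rad_{k_j}(U_j)\le2^{-j}\Rad_{k_j}\le2^{-j}\,2^{(j+1)/2}\Rad_K\le\eta_j .
\]

Suppose that $c_j$ has been constructed. For each $T\subset S$ with $|T|\le k_j$, let $h_T$ be the selected member of $U_j$ that fits $T$ within $\tau_j$. Let $V$ be the convex hull of all the $h_T$. Every such $T$ is fitted within $\tau_j$ by a member of $V$. So by Lemma~\ref{lem:helly}, some $\bar h\in V$ fits $S$ within $\tau_{j+1}$.

Write $\bar h=\E h_T$ for a random $T$. Draw $t$ independent copies $T_{j,1},\dots,T_{j,t}$, and put $c_{j+1}=\frac1t\sum_ih_{T_{j,i}}$. By symmetrization,
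\[
\E\norm{c_{j+1}-\bar h}\le2\,\E\Big\lVert\frac1t\sum_i\xi_i(h_{T_{j,i}}-c_j)\Big\rVert\le2^{-j-1}.
\]
Fix an outcome that attains this bound. Then $\bar h\in U_{j+1}$, as required.

The final center $c_J$ fits $S$ within $\tau_J+2^{-J}\le15\eta+\eps/2=\eps$. It is determined by the sets $T_{j,i}$, whose union has at most $t\sum_jk_j\le4tK=s$ members. Inside that union there are at most
\[
(es/k_j)^{k_j}\le(4et2^j)^{k_j}
\]
possibilities for $T_{j,i}$. Specifying all these sets takes at most
\[
1+t\sum_j2K2^{-j}\log_2(4et2^j)\le Cs\ln t
\]
bits.
\end{proof}

\subsection{Sample Complexity of the Two Network Classes}

Positive homogeneity lets us normalize the weights without changing the function. In $\Hfro$, we may assume that $\norm{\W{l}}_F\le1$ for every $l$. In $\Hpath$, divide the incoming weights of each neuron by the path norm of the subnetwork ending there, and multiply its outgoing weights by the same number. Neurons for which this number is zero output zero and may be disconnected. Afterwards, the rows of $\W{0}$ have Euclidean norm at most $1$, and the rows of all other matrices have $\ell_1$ norm at most $1$. All activations then lie in $[0,1]$.

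The bound of \cite{grs} grows like $\sqrt d$. The following estimate is enough for our purposes.

\begin{lemma}\label{lem:rad}
The ReLU networks of depth $d$, arbitrary width and path norm at most $1$ satisfy $\Rad_k\le20\sqrt{\ln(ed)/k}$.
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_k$, and write $v_+=\rho(v)$ for $v\in\bbR^k$. Define
\begin{align*}
P_1&=\{(\langle u,x_i\rangle_+)_{i\le k}:\norm u\le1\},\\
P_{l+1}&=\{v_+:v\in\conv(P_l\cup-P_l)\}.
\end{align*}
Then $0\in P_l\subset[0,1]^k$. By the normalization, the vector of outputs of any network in the class lies in $\conv(P_d\cup-P_d)$.

Let $G$ be a standard Gaussian vector and $c=\sqrt{32\ln(ed)}$. Put
\[
M_l^a(G)=\sup_{v\in P_l}\big(\langle G,v\rangle+a\norm v\big),\qquad\omega_l=\E M_l^c(G).
\]
By (F2), $\omega_1\le\E\norm{\sum_iG_ix_i}+c\sqrt k\le(1+c)\sqrt k$.

Apply (F2) again, on $\conv(P_l\cup-P_l)$, to replace $\langle G,v_+\rangle+c\norm{v_+}$ by $\langle G,v\rangle+c\norm{v_+}$. The latter is convex in $v$, so its supremum is the same over $P_l\cup-P_l$. On $-P_l$ we have $v_+=0$. Hence
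\begin{align*}
\omega_{l+1}&\le\E\max\big(M_l^c(G),M_l^0(-G)\big)\\
&=\omega_l+\E\big(M_l^0(-G)-M_l^c(G)\big)_+ .
\end{align*}

For $i\ge0$, let $r_i=2^{-i}\sqrt k$. Let $F_i(G)$ be the supremum of $\langle G,v\rangle$ over the $v\in P_l$ with $r_i/2<\norm v\le r_i$, omitting any $i$ for which there is no such $v$. Since $M_l^c(G)\ge\max(0,F_i(G)+cr_i/2)$,
\[
\big(M_l^0(-G)-M_l^c(G)\big)_+\le\sum_i\Big(F_i(-G)-F_i(G)-\frac{cr_i}2\Big)_+ .
\]
The variable $F_i(-G)-F_i(G)$ has mean zero and is $2r_i$-Lipschitz in $G$. By (F3), the $i$th term has expectation at most
\[
\int_{cr_i/2}^\infty e^{-a^2/(8r_i^2)}\,da\le\frac{8r_i}{c}e^{-c^2/32}=\frac{8r_i}{c\,e\,d}.
\]
Summing over $i$ and then over $l$ gives
\[
\omega_d\le\Big(1+c+\frac{16}{ce}\Big)\sqrt k\le7.8\sqrt{k\ln(ed)}.
\]
As $0\in P_d$, the Gaussian average over $\conv(P_d\cup-P_d)$ is at most $2\omega_d$. The second part of (F3) finishes the proof.
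\end{proof}

The next lemma is the rank-one replacement of \cite{grs}, in the form we need.

\begin{lemma}\label{lem:depth}
Let $0<\alpha\le1/2$ and $D=\lceil2\alpha^{-2}\ln(1/\alpha)\rceil$. Every $h\in\Hfro$ is uniformly within $\alpha$ of a function
\[
a_+\rho(g)+a_-\rho(-g),\qquad|a_\pm|\le1,
\]
where $g$ is a network with between $0$ and $D$ hidden layers, all of whose matrices have Frobenius norm at most $1$.
\end{lemma}

\begin{proof}
If $d\le D$, take $g=h$ and $a_\pm=\pm1$. If the product of the operator norms of the matrices is at most $\alpha$, take $g=0$.

Otherwise, some $\W{l}$ with $l<D$ has squared operator norm at least
\[
\alpha^{2/D}\ge1-\frac{2\ln(1/\alpha)}D\ge1-\alpha^2 .
\]
Its other singular values are then at most $\alpha$. Replacing it by its leading part $uv^\top$, with $\norm u,\norm v\le1$, changes the output by at most $\alpha$. Let $g$ be the inner product of $v$ with the input to that matrix. The rest of the network is a positively homogeneous, $1$-Lipschitz function of the scalar $g$. So it has the stated form.
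\end{proof}

The functions $a_\pm\rho(\pm g)$ have path norm at most $1$. Identity layers bring their depth to $D+1$ without changing that norm. By Lemma~\ref{lem:rad},
\[
\Rad_k(\Hfro)\le\alpha+40\sqrt{\ln(e(D+1))/k}.
\]
Taking $\alpha=\eta/2$, we obtain for $\eta\le1/2$
\begin{equation}\label{eq:k}
k_{\Hfro}(\eta)\le\frac{C\ln(1/\eta)}{\eta^2},\qquad k_{\Hpath}(\eta)\le\frac{C\ln(ed)}{\eta^2}.
\end{equation}

\subsection{Description Cost of the Two Network Classes}

Both descriptions below clip their output to $[-1,1]$, which cannot increase the error. Both use a prior that is the product of a uniform distribution on a finite set and a centered Gaussian matrix with i.i.d.\ entries of variance $\sigma^2$. Any distribution on the finite set costs at most the logarithm of its size. Moving the mean of the Gaussian to $A$ costs $\norm A_F^2/(2\sigma^2)$, regardless of the input dimension.

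\begin{lemma}\label{lem:costpath}
For $0<\alpha\le1$, the class $\Hpath$ has description cost $2n/\alpha^2+n^2\ln(1+4n/\alpha)$ at accuracy $\alpha$.
\end{lemma}

\begin{proof}
Normalize the weights as above. Add Gaussian noise of standard deviation $\sigma=\alpha/2$ to the entries of $\W{0}$. Round all other weights toward zero, to multiples of $\kappa=\alpha/(2n)$. The noise costs at most $\Omega/(2\sigma^2)\le2n/\alpha^2$. There are at most $n^2$ rounded weights, each with at most $1+4n/\alpha$ values.

Fix an input. Each neuron in the first layer has expected absolute error at most $\sigma$. The rounded rows have $\ell_1$ norm at most $1$, and the true activations lie in $[0,1]$. So each of the next $d$ matrices increases the largest expected absolute error by at most $\Omega\kappa$. The total is at most $\sigma+n\kappa=\alpha$.
\end{proof}

\begin{lemma}\label{lem:costfro}
For $0<\alpha\le1/2$, the class $\Hfro$ has description cost $\alpha^{-C}$ at accuracy $5\alpha$.
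\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:depth}, and round $a_\pm$ toward zero to multiples of $\alpha$. These two steps contribute an error of at most $2\alpha$. The map $t\mapsto a_+\rho(t)+a_-\rho(-t)$ is $1$-Lipschitz. It therefore remains to approximate $g$ with expected absolute error at most $3\alpha$ at each input. Let $g$ have $d'\le D$ hidden layers, and put $\beta=\alpha/(D+1)$ and $r=\lceil\beta^{-2}\rceil$.

\emph{Reducing the rank.} Delete all singular values below $\beta$ from each matrix of $g$. This changes the output by at most $(D+1)\beta=\alpha$ and leaves matrices of rank at most $r$. For $l<d'$, factor the $l$th matrix as $M_lN_l$, where $\norm{M_l}_F\le1$ and $N_l$ has $r$ rows, whose nonzero members are orthonormal. Let $N_{d'}$ be the output row followed by $r-1$ zero rows. The output is now the first coordinate of $z_{d'}$, where
\[
z_0=N_0x,\quad z_l=\chi_l(z_{l-1}),\quad\chi_l(z)=N_l\,\rho(M_{l-1}z).
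\]
Each $\chi_l:\bbR^r\to\bbR^r$ is $1$-Lipschitz and fixes $0$. In particular, $\norm{z_l}\le1$.

\emph{Sampling neurons.} Write $\chi_l(z)=\sum_iv_i\rho(\langle u_i,z\rangle)$, where the $v_i$ are the columns of $N_l$ and the $u_i$ are the rows of $M_{l-1}$. By Cauchy--Schwarz, $\sum_i\norm{v_i}\norm{u_i}\le\sqrt r$. Hence
\[
\chi_l(z)=\sqrt r\,\E[v\rho(\langle u,z\rangle)]
\]
for a random pair $(u,v)$ of points in the unit ball of $\bbR^r$.

Round $u$ and $v$ to a fixed $\kappa$-net of that ball, where $\kappa=\beta/(4\sqrt r)$. This changes $\chi_l(z)$ by at most $\beta\norm z/2$. Then replace the expectation by an average of $q=\lceil4r/\beta^2\rceil$ independent draws. This adds a root mean square error of at most $\sqrt{r/q}\,\norm z\le\beta\norm z/2$. The resulting random map $\hat\chi_l$ satisfies
\[
\E\norm{\hat\chi_l(z)-\chi_l(z)}\le\beta\norm z\quad\text{for every }z.
\]

\emph{Propagating the error.} Add Gaussian noise of standard deviation $\sigma=\beta/\sqrt r$ to the entries of $N_0$, and use independent maps $\hat\chi_l$. Let $e_l$ be the expected norm of the error in $z_l$. Then $e_0\le\beta$ and
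\[
e_l\le e_{l-1}+\beta(1+e_{l-1}).
\]
So $e_{d'}\le(1+\beta)^{D+1}-1\le2\alpha$.

\emph{The cost.} The Gaussian part costs at most $r/(2\sigma^2)$. The finite part consists of $d'$, the two coefficients $a_\pm$, and at most $2Dq$ points of a net of size at most $(1+2/\kappa)^r$. All of $D$, $r$, $q$, $1/\sigma$ and $1/\kappa$ are bounded by polynomials in $1/\alpha$.
\end{proof}

\subsection{Theorem~\ref{thm:main}: The Support Vector Bounds}

\begin{proof}
\emph{Parts (a) and (b).} Apply Lemma~\ref{lem:costfro} with $\alpha=\eps/40$, or Lemma~\ref{lem:costpath} with $\alpha=\eps/8$. In Theorem~\ref{thm:general}, we then have $J\le C\ln(1/\eps)$ for $\Hfro$ and $J\le C\ln(n/\eps)$ for $\Hpath$. Substituting \eqref{eq:k} with $\eta=\eps/(6J)$ gives the stated values of $s$ and $b$.

\emph{Part (c).} Put $t=\lfloor(\gamma^{-2}-8)/32\rfloor$. We may assume that $t\ge1$. Take $f=m+1$ and $x^j=(e_j+e_{m+1})/\sqrt2$, where the $e_j$ are the coordinate vectors. For each $K\subset\{1,\dots,m\}$ of size $t$, let
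\[
u_K=\frac{2\sum_{j\in K}e_j-e_{m+1}}{2\sqrt{4t+1}},\qquad\norm{u_K}=\frac12 .
\]
The function
\[
\langle u_K,x\rangle=\rho(\langle u_K,x\rangle)-\rho(-\langle u_K,x\rangle)
\]
lies in $\Hfro$. With identity layers inserted, it also lies in $\Hpath$. Its value at $x^j$ is $\pm(32t+8)^{-1/2}$, with the plus sign exactly when $j\in K$.

This gives $\binom mt$ labelings of the same $m$ inputs, each with margin at least $\gamma$. There are at most $(2m+1)^s2^b$ possible compressed forms, so $(2m+1)^s2^b\ge\binom mt$. Letting $m\to\infty$ gives $s\ge t\ge1/(32\gamma^2)-2$.
\end{proof}

\subsection{Corollary~\ref{cor:risk}: The Risk of the Original Network}

\begin{proof}
Let $\lambda$ be the claimed bound, so that $\lambda m\ge8$. Draw a second, independent sample of size $m$. Let $\mathcal E$ be the event that some $h\in\cH$ has margin $\gamma$ on the first sample and has $yh(x)\le0$ on at least $\lambda m/2$ examples of the second. By the Chernoff bound, the corollary fails with probability at most $2\Pr[\mathcal E]$.

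Condition on the $m$ unordered pairs formed by the $j$th examples of the two samples. From each of the $2m$ labeled points $(x,y)$, form the two examples
\[
(x,\{t:yt\ge\gamma\})\quad\text{and}\quad(x,\{t:yt\le0\}).
\]
Let $\mathcal G$ be the set of all reconstructions from these examples. It has at most $(4m+1)^s2^b$ members, and it does not depend on the order within the pairs.

On $\mathcal E$, compress the set of these examples that $h$ fits exactly. We obtain $g\in\mathcal G$ with $yg(x)>\gamma/2$ throughout the first sample, and with $yg(x)<\gamma/2$ on at least $\lambda m/2$ examples of the second. For a fixed $g$, the random order within the pairs produces this pattern with probability at most $2^{-\lambda m/2}$. Therefore
\[
2\Pr[\mathcal E]\le2(4m+1)^s\,2^{\,b-\lambda m/2}\le\delta.\qedhere
\]
\end{proof}

\end{document}
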